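# The Price of an Untrusted Sampler in Complete Conditional Stein Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodness-of-fit tests based on kernelized complete conditional Stein discrepancies (KCC-SDs) can run on a learned conditional sampler, and they keep their level when that sampler is wrong. We determine what this protection costs. We consider well-conditioned, strongly log-concave targets on $\mathbb R^d$, the unit-bandwidth RBF kernel, and alternatives with discrepancy at least $s$ and bounded conditional moments. We let $d\to\infty$ and $s\to0$, with $1/s$ and the sample size polynomial in $d$. A test that may assume an exact sampler needs only $\tilde O(d/s)$ conditional draws. We prove that a test that keeps its level for wrong samplers needs order $d^2/s^2$ draws, even when its sampler happens to be exact and it queries blocks adaptively. The KCC-SD statistic attains this rate. For the standard Gaussian target we find the exact asymptotic minimax power. The KCC-SD test can be improved, but no test with the same guarantees saves as much as 20% of its draws.

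## 1 Introduction

Singhal, Han, Lahlou and Ranganath (2019) compare a data distribution $q$ with an unnormalized target $p$ through their complete conditionals. Their test pairs each coordinate of each data point with a draw from a conditional sampler. It has two properties.

1. **Valid for any sampler.** When $q=p$, Stein's identity centers the statistic whatever the sampler does.
2. **Powerful for a correct sampler.** When the sampler has the conditionals of $q$, the statistic is unbiased for the discrepancy.

The first property is what makes a learned model or an unverified simulator safe to use. Singhal et al. leave the relative efficiency of their test open. We compare it with every test that has both properties, taking the number of conditional draws as the cost.

Our results are asymptotic in the dimension. They concern smooth, strongly log-concave targets, polynomial sample sizes, and alternatives with bounded conditional moments and a small discrepancy $s$. In this setting we show the following.

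- The first property raises the number of draws from $\tilde O(d/s)$ to $\Theta(d^2/s^2)$.
- The hard alternatives are themselves smooth and strongly log-concave. They lie at distance at least $\varepsilon\asymp\sqrt s$ from $p$ in both total variation and Wasserstein distance, so the lower bound also reads $d^2/\varepsilon^4$.
- For $p=N(0,I_d)$, a one-dimensional convex program gives the best possible worst-case power. With the RBF kernel used by Singhal et al., the efficiency of the KCC-SD test lies strictly between $0.8$ and $1$.

**Related Work.** The closest results are those of Blanca, Chen, Štefankovič and Vigoda (2023), who test discrete distributions with an exact coordinate oracle. For the uniform law on the cube and total variation distance $\varepsilon$, they obtain $\tilde\Theta(d/\varepsilon^2)$ queries. Gay et al. (2025) extend their upper bounds to mixtures. In that model any discrepancy in the oracle's answers refutes the null. In ours it may be the sampler's fault.

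Aliakbarpour et al. (2024) test discrete distributions with an untrusted prediction whose probabilities are all known, and they count data points. Gerber and Polyanskiy (2024) trade data against unconditional simulations. The preprint arXiv:2612.17659 gives minimax rates under a generation budget for ranking two conditional generative models.

Our hard instances are pure $p$-spin Gaussian fields. We analyze them by planting, a method of Achlioptas and Coja-Oghlan (2008) and Krzakala and Zdeborová (2009). The use of a prior and a Gaussian limit experiment to obtain exact power follows Le Cam and Ingster (see Ingster and Suslina, 2003). Our contribution is to show that planting the data changes every conditional by a second-order amount, and to match that amount to a test.

## 2 Kernelized Complete Conditional Stein Discrepancies

Fix $\kappa\ge1$ and $\alpha\in(0,1/2)$. The target is $p\propto e^{-V}$, where $V\in C^2(\mathbb R^d)$ and
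$$\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I .$$
Write $\gamma=N(0,1)$, let $\Phi$ be its distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

A *line* is a pair $\ell=(j,x_{-j})$. The complete conditionals on it are $p_\ell$ and $q_\ell$, and $b_\ell=(\log p_\ell)'$. Inside a sum over $j$, $\ell$ denotes the line in direction $j$ through the current point.

Let $k(v,w)=e^{-(v-w)^2/2}$. The Stein feature and Stein kernel are
$$\xi_\ell(v)=b_\ell(v)k(v,\cdot)+\partial_vk(v,\cdot),$$
$$k_\ell(v,w)=\langle\xi_\ell(v),\xi_\ell(w)\rangle=\big[b_\ell(v)b_\ell(w)+(b_\ell(v)-b_\ell(w))(v-w)+1-(v-w)^2\big]k(v,w),\tag{1}$$
with the inner product of the RKHS of $k$. Thus $\int\xi_\ell\,dp_\ell=0$ and $\|\xi_\ell(v)\|^2=1+b_\ell(v)^2$. The closed form of the KCC-SD (Singhal et al., Theorem 1) is
$$S(q)=\sum_{j=1}^d\mathbb E_q\Big\|\int\xi_\ell\,dq_\ell\Big\|^2 .$$

Let $\mathcal Q$ be the class of distributions, each with a chosen version of its conditionals, such that $\int b_\ell^8\,dq_\ell\le B$ on every line. Here $B$ is any fixed constant that is at least $2\sup_{d,\ell}\int b_\ell^8\,dp_\ell$. This supremum is bounded in terms of $\kappa$.

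**Tests and samplers.** A test knows $p$ and receives $n$ independent data points $X^1,\dots,X^n\sim q$. It may also call a sampler $r$, which is a family of probability kernels fixed independently of these data.

A call specifies a nonempty block $I\subseteq[d]$ and any value $y_{-I}$. It returns a fresh $y_I\sim r(\cdot\mid y_{-I})$ and costs $|I|$ *draws*. Calls may be adaptive and randomized, and their total cost is at most $m$. We write $\mathbb P_{q,r}$ for the resulting law, and $r=q$ when the sampler has the conditionals of $q$.

**Asymptotic regime.** All objects are indexed by $d$. Throughout,
$$d\to\infty,\qquad s\to0,\qquad ms^2/d^2\to\lambda^2\in[0,\infty),\tag{2}$$
and $n$ and $1/s$ are bounded by fixed powers of $d$. A test is *sampler-robust* if
$$\limsup_d\ \sup_r\ \mathbb P_{p,r}(\text{reject})\le\alpha .$$
Its *guaranteed power* is
$$\beta=\inf\{\mathbb P_{q,q}(\text{reject}):q\in\mathcal Q,\ S(q)\ge s\}.$$

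## 3 A Lower Bound for Sampler-Robust Tests

**Definition.** Let $\operatorname{osc}_\ell f$ be the oscillation of $f$ along $\ell$. A density proportional to $pe^f$ is *$K$-regular* if, at every point,
$$|\nabla f|^2+\|\nabla^2f\|_{\rm op}^2+\sum_{j=1}^d(\operatorname{osc}_\ell f)^2\le Ks .$$
For large $d$ such a density is strongly log-concave and belongs to $\mathcal Q$. Its complete conditionals are uniformly within a factor $1+O(\sqrt s)$ of those of $p$.

**Robust tests need order $d^2/s^2$ draws.** The lower bound requires validity only for these mildly wrong samplers.

**Theorem 1 (Lower bound).** *Assume (2) and $n\le d^A$, with $A\ge1$ fixed. There are constants $C_1=C_1(\kappa)$ and $K=K(\kappa,A)$ with the following property. Suppose a test has asymptotic level $\alpha$ uniformly over samplers that are the conditionals of a $K$-regular density. Then for large $d$ there are $K$-regular densities $q$ with*
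$$S(q)\ge s,\qquad \mathrm{TV}(q,p)\ge\sqrt s/K,\qquad W_1(q,p)\ge\sqrt s/K,$$
*such that*
$$\limsup_d\mathbb P_{q,q}(\text{reject})\le\Phi(C_1\lambda-z_\alpha).$$

Appendix A contains the proof. The idea is to take $q\propto pe^f$ for a Gaussian field $f$, and to use the conditionals of such a density as the sampler under the null as well. A typical complete conditional then differs from that of $p$ by order $\sqrt{s/d}$ under both hypotheses.

The only remaining evidence is that, under the alternative, the data prefer points where $f$ is large. Given the data, this preference shifts the mean of $f$. The shift changes each complete conditional by only $O(s/d)$, even on lines chosen with knowledge of all the data.

The case $m=0$ covers every test that uses data alone, including KSD tests. With polynomially many data points, none has asymptotic worst-case power above $\alpha$. This also applies to approximate KCC-SD when those data are the only source for training its sampler.

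**Trust saves a square root.** The multiscale strategy of Blanca et al. adapts directly to the present setting.

**Proposition 1.** *There is a test using $O\big((d/s)\log^4(d/s)\big)$ draws and data points for which $\mathbb P_{p,p}(\text{reject})\to0$ and $\beta\to1$.*

See Appendix D for the proof. This budget corresponds to $\lambda=0$, where a sampler-robust test can guarantee no more than its level.

## 4 The Efficiency of KCC-SD

**KCC-SD attains the rate.** Take $n=\lfloor m/d\rfloor$. For each $i$ and $j$, draw $Y^i_j$ from the sampler on the line $\ell=(j,X^i_{-j})$, and put $h_i=\sum_jk_\ell(X^i_j,Y^i_j)$. Reject when
$$\sum_ih_i>z_\alpha\max\Big(\sum_ih_i^2,\ nd\Big)^{1/2}.\tag{3}$$
This is the statistic of Singhal et al. with one draw per line. We calibrate it by a normal quantile with the wild-bootstrap variance $\sum_ih_i^2$. We add the floor $nd$ to obtain validity uniformly over samplers.

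When $p=N(0,I_d)$, every $k_\ell$ equals
$$k_0(v,w)=\big(vw+1-2(v-w)^2\big)e^{-(v-w)^2/2}.$$
In this case, unmarked norms of real functions and kernels are those of $L^2(\gamma)$ and $L^2(\gamma\otimes\gamma)$.

**Theorem 2 (Power of KCC-SD).** *Assume (2) with $\lambda>0$. The test (3) is sampler-robust, and $\liminf\beta\ge1-C_2/\lambda^2$, where $C_2=C_2(\kappa,B,\alpha)$. If $p=N(0,I_d)$, then*
$$\beta\to\Phi\big(\lambda/\|k_0\|-z_\alpha\big),\qquad\|k_0\|^2=\frac{62}{25\sqrt5}.$$

Appendix B contains the proof.

**The best possible test.** Let $L^2_0$ be the space of centered functions in $L^2(\gamma)$, and let $\mathcal H=L^2_0\otimes L^2_0$. Define
$$\mathcal G=\{g\in\mathcal H:\langle g-k_0,\phi\otimes\phi\rangle\ge0\text{ for all }\phi\in L^2_0\},$$
$$\|g\|_{1,2}=\int\|g(v,\cdot)\|\,d\gamma(v),\qquad\Gamma=\inf_{g\in\mathcal G}\|g\|_{1,2}.$$
Kernels in $\mathcal G$ need not be symmetric.

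**Theorem 3 (Exact minimax power).** *Let $p=N(0,I_d)$, and assume (2) with $\lambda>0$.*

1. *Every sampler-robust test with polynomial sample size satisfies $\limsup\beta\le\Phi(\lambda/\Gamma-z_\alpha)$.*
2. *For each $\delta>0$, some sampler-robust test satisfies $\liminf\beta\ge\Phi(\lambda/(\Gamma+\delta)-z_\alpha)$. It uses $O(d/s^2)$ data points and nonadaptive calls on lines through them.*
3. *$0.8<\Gamma^2/\|k_0\|^2<1$.*

Appendix C contains the proof. At equal guaranteed power, $\Gamma^2/\|k_0\|^2$ is the limiting ratio of the minimax number of draws to the number used by (3). The test in part 2 replaces $k_0$ by a kernel $g\in\mathcal G$. It queries a data coordinate $v$ with probability roughly proportional to $\|g(v,\cdot)\|$. Adaptivity, blocks and queries away from the data bring no further gain.

## 5 Discussion

For well-conditioned log-concave targets in the regime (2), the quadratic number of draws used by KCC-SD is forced by its tolerance of wrong samplers. For the standard Gaussian, even its constant is close to optimal.

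The model has limits. It counts draws, so it does not cover a sampler whose probabilities can be read off exactly. Our power guarantees assume an exact sampler and measure separation by $S$. In total variation and Wasserstein distance we prove only the lower bound. The exact constant for dependent targets and the optimal dependence on $\kappa$ remain open.

## A Proof of the Lower Bound

Constants $c,C$ do not depend on $d,s,n,m$, and $d$ is large.

We use Bakry–Émery concentration (Bakry et al., 2014, Chapter 5). Suppose $-\nabla^2\log\nu\succeq\kappa^{-1}I$, the function $\phi$ is $L$-Lipschitz, and $\bar\phi=\phi-\mathbb E_\nu\phi$. Then
$$\mathbb E_\nu e^{\bar\phi}\le e^{\kappa L^2/2}.\tag{4}$$
Hence $\bar\phi$ is sub-Gaussian and $\operatorname{Var}_\nu\phi\le\kappa L^2$. For $L\le1$, Taylor expansion also gives
$$\big\|e^\phi/\mathbb E_\nu e^\phi-1-\bar\phi\big\|_{L^2(\nu)}\le CL^2 .\tag{5}$$
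These facts apply to $p$ and to all its block conditionals.

By *features* we mean maps $u_j$ from $\mathbb R$ to the unit sphere of a fixed Euclidean space, with $\mathbb E_pu_j(X_j)=0$ and uniformly bounded first and second derivatives. Put $t_j(v,w)=\langle u_j(v),u_j(w)\rangle$.

**Lemma 1.** *Suppose features and constants $\sigma,R>0$ satisfy*
$$\frac1d\sum_j\mathbb E_p\iint t_jk_\ell\,dp_\ell\,dp_\ell\ge\sigma\tag{6}$$
*and one of the following conditions.*

*(a) $\sqrt\kappa\,|u_j'|\le R$ for all $j$. In this case put $a=0$.*

*(b) $p=N(0,I_d)$, all $t_j$ equal $t$, and $\sup_v\|t(v,\cdot)-a\|\le R$ for a fixed bounded function $a$ with two bounded derivatives.*

*Then for each $\delta>0$, Theorem 1 holds with $C_1=(1+\delta)R/\sigma$. The constant $K$ may depend also on $\delta$, $\sigma$, $a$, and the dimension and derivative bounds of the features.*

*Proof.* Fix an odd integer $D>8A+2$, and set
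$$\theta=\frac{(1+\delta)s}{D\sigma},\qquad\tau=\frac{D\theta}d,\qquad U(x)=d^{-1/2}\big(u_j(x_j)\big)_{j\le d},\qquad\rho(x,y)=\langle U(x),U(y)\rangle .$$
The map $U$ takes unit values, is $C/\sqrt d$-Lipschitz, and is centered under $p$. For independent $X,X'\sim p$, (4) therefore gives
$$\mathbb P(|\rho(X,X')|>z)\le2e^{-cdz^2}.\tag{7}$$

**Step 1: The field.** Let $G$ be a tensor of order $D$ with independent standard normal entries. Define
$$F(z)=\sqrt\theta\,\langle G,z^{\otimes D}\rangle,\qquad f=f_G=F\circ U,\qquad q_G\propto pe^{f}.$$
The covariance of $f$ is $\theta\rho^D$.

Call $G$ *good* if $\langle G,z_1\otimes\dots\otimes z_D\rangle\le C\sqrt d$ for all unit vectors $z_i$. This supremum is at most twice the maximum over $D$-tuples from a $1/(2D)$-net, and there are $e^{O(d)}$ such tuples. So for a suitable $C$, $G$ is good with probability $1-o(1)$.

For good $G$, both $|\nabla F|$ and $\|\nabla^2F\|_{\rm op}$ are at most $C\sqrt{\theta d}$ on the unit ball. The chain rule gives $|\nabla f|+\|\nabla^2f\|_{\rm op}\le C\sqrt\theta$.

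Moving $x_j$ changes only block $j$ of $U$, and by at most $2/\sqrt d$. Writing $\nabla_j$ for the gradient in that block, we get
$$\operatorname{osc}_\ell f\le4d^{-1/2}|\nabla_jF(U(x))|+C\sqrt{\theta/d}.$$
Thus $\sum_j(\operatorname{osc}_\ell f)^2\le C\theta$ at every point, and $q_G$ is $K$-regular for a suitable $K$. So is
$$q^0_G(x)\propto p(x)\exp\Big(f_G(x)+\tau\sum_ja(x_j)\Big).$$

**Step 2: Separation.** Put $\zeta_\ell=\int f\xi_\ell\,dp_\ell$ and $W(x)=\sum_j\|\zeta_\ell\|^2$. For good $G$, expanding the exponential on each line gives
$$\|\zeta_\ell\|\le C\operatorname{osc}_\ell f,\qquad\Big\|\int\xi_\ell\,d(q_G)_\ell-\zeta_\ell\Big\|\le C(\operatorname{osc}_\ell f)^2 .$$
In particular $W\le C\theta$. Also $\mathrm{TV}(q_G,p)\le C\sqrt\theta$ by (5). Hence
$$S(q_G)=\mathbb E_pW+O(\theta^{3/2}).$$

Now take moments over all $G$. Two points on a line have overlap $\rho=1-(1-t_j(v,w))/d$, and $\iint k_\ell\,dp_\ell\,dp_\ell=0$. Therefore
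$$\mathbb E_G\|\zeta_\ell\|^2=\tau\iint t_jk_\ell\,dp_\ell\,dp_\ell+O(\theta/d^2).$$
By (6), the mean of $\mathbb E_pW$ is at least $(1+\delta)s-O(\theta/d)$.

The $\zeta_\ell$ are jointly Gaussian and centered. Wick's formula and Cauchy–Schwarz give
$$\operatorname{Cov}(\|\zeta_\ell\|^2,\|\zeta_{\ell'}\|^2)=2\|\mathbb E_G\,\zeta_\ell\otimes\zeta_{\ell'}\|^2\le C\theta^2\iint\rho^{2D}\,dp_\ell\,dp_{\ell'} .$$
By (7), the variance of $\mathbb E_pW$ is at most $C\theta^2d^{2-D}$. So $S(q_G)\ge s$ with probability $1-o(1)$.

Similarly, $\mathbb E_pf^2$ has mean $\theta$ and variance $2\theta^2\mathbb E\rho^{2D}$, while $\mathbb E_G(\mathbb E_pf)^2=\theta\,\mathbb E\rho^D$. Thus $\operatorname{Var}_pf=\theta(1+o_P(1))$.

For good $G$, (4) gives $\|\bar f\|_{L^4(p)}\le C\sqrt\theta$. Combine this with Hölder's inequality $\|\bar f\|_2^3\le\|\bar f\|_1\|\bar f\|_4^2$ and with (5). With probability $1-o(1)$,
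$$2\,\mathrm{TV}(q_G,p)=\|\bar f\|_{L^1(p)}+O(\theta)\ge c\sqrt\theta,\qquad W_1(q_G,p)\ge\frac{\mathbb E_{q_G}f-\mathbb E_pf}{C\sqrt\theta}\ge c\sqrt\theta .$$

**Step 3: Planting.** We compare two laws of $(G,X^1,\dots,X^n)$.

- Under $\mathbb Q$, $G$ is standard normal and the data are drawn from $q_G$.
- Under $\mathbb Q'$, the data are drawn from $p$ and $G=G_0+\sqrt\theta\sum_iU(X^i)^{\otimes D}$, where $G_0$ is an independent standard normal tensor.

The formula for the density of a shifted Gaussian gives
$$\frac{d\mathbb Q'}{d\mathbb Q}=Z^n\exp\Big(-\theta\sum_{i<l}\rho(X^i,X^l)^D\Big),\qquad Z=\mathbb E_pe^{f_G-\theta/2}.$$
Under $\mathbb Q$, $Z$ has mean one and variance $\mathbb E(e^{\theta\rho^D}-1)\le Cd^{-D/2}$. Since $D>4A$, $Z^n\to1$ in probability.

Call the data *spread* if $|\rho(X^i,X^l)|\le d^{-1/3}$ for all $i\ne l$. Data from $p$ are spread with probability $1-o(1)$, by (7) and a union bound. The same holds under $\mathbb Q$. Indeed, for good $G$ we have $\|q_G/p\|_{L^2(p)}\le2$, so Cauchy–Schwarz bounds the failure probability of each pair by $Ce^{-cd^{1/3}}$.

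For spread data, the exponent above has size at most $n^2d^{-D/3}\to0$. So $d\mathbb Q'/d\mathbb Q\to1$ in $\mathbb Q$-probability, and $\mathrm{TV}(\mathbb Q,\mathbb Q')\to0$.

This leaves two experiments in which $(G_0,X^1,\dots,X^n)$ has the same law. In $\mathbb P_0$ the sampler has the conditionals of $q^0_{G_0}$. In $\mathbb P_1$ it has those of $q_G$, with $G$ as in $\mathbb Q'$.

The first sampler is independent of the data and is regular with probability $1-o(1)$. Hence $\limsup\mathbb P_0(\text{reject})\le\alpha$. Also, $\mathbb P_1(\text{reject})$ equals the average power under $\mathbb Q$, up to $o(1)$. Up to a constant, the log ratio of the two sampler densities is
$$\Psi(y)=\theta\sum_i\rho(X^i,y)^D-\tau\sum_ja(y_j).$$

**Step 4: Every call carries little information.** Suppose $G_0$ is good and the data are spread. We claim that
$$\sup_{|z|\le1}\sum_i|\langle U(X^i),z\rangle|^{D-2}\le1+o(1).\tag{8}$$
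Let $N=\lceil d^{1/4}\rceil$. By Gershgorin's theorem applied to the Gram matrix, the $N$ largest values of $\langle U(X^i),z\rangle^2$ sum to at most $1+Nd^{-1/3}$. Every remaining value is therefore at most $2/N$. The remaining terms contribute at most $n(2/N)^{(D-2)/2}\to0$ to (8), which proves the claim.

It follows that, everywhere,
$$|\partial_j\Psi|\le\tau\big((1+o(1))\sup|u_j'|+\sup|a'|\big).\tag{9}$$
Consider a call $(I,y_{-I})$, and let $p_I$ be the corresponding conditional of $p$. We show that, uniformly over calls,
$$\operatorname{Var}_{p_I}\Psi\le(R^2+o(1))\,|I|\,\tau^2 .\tag{10}$$
In case (a) this follows from (4) and (9).

In case (b), first take a line $(j,y_{-j})$. Let $z$ be $U(y)$ with block $j$ set to zero, and put $\omega_i=\langle U(X^i),z\rangle^{D-1}\ge0$. By (8), $\omega=\sum_i\omega_i\le1+o(1)$. Taylor expansion, with the remainder bounded by (8), shows that along this line
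$$\Psi=\text{const}+\tau\Big(\sum_i\omega_i\,t(X^i_j,\cdot)-a\Big)+O(\tau/d).$$
Since $\int t(v,\cdot)\,d\gamma(v)=0$, we have $\|a\|\le R$. The bracket equals $\sum_i\omega_i(t(X_j^i,\cdot)-a)+(\omega-1)a$, so its norm is at most $(\omega+|1-\omega|)R\le(1+o(1))R$. This proves (10) for lines. The Efron–Stein inequality extends it to blocks.

Let $q^0_I$ be the conditional of $q^0_{G_0}$. By (5), $\|q^0_I/p_I-1\|_{L^2(p_I)}=O(\sqrt\theta)$. By (4) and (9), $\|\Psi-\mathbb E_{p_I}\Psi\|^2_{L^4(p_I)}\le C|I|\tau^2$. Cauchy–Schwarz now shows that (10) also holds with $q^0_I$ in place of $p_I$.

**Step 5: The likelihood ratio.** Include $G_0$ and the data in the transcript. When $G_0$ is not good or the data are not spread, replace the sampler of $\mathbb P_1$ by that of $\mathbb P_0$ and set $\Psi=0$. This changes probabilities by $o(1)$.

For call $l$, let $\bar\Psi_l$ be the value of $\Psi$ at the response, centered under $\mathbb P_0$ given the past. Let $v_l$ be its conditional variance, and put $\eta_l=\tau\sqrt{|I_l|}$. Fix $J>(C_1\lambda)^2$. By Step 4 and (2), on every transcript,
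$$\sum_lv_l\le J,\qquad\sum_l\eta_l^3\le m\tau^3\sqrt d\to0 .$$

The density $q^0_{G_0}$ satisfies (4) with $2\kappa$ in place of $\kappa$. By (9), $\bar\Psi_l$ is therefore conditionally sub-Gaussian at scale $C\eta_l$. So the log likelihood ratio of call $l$ is $\bar\Psi_l-v_l/2+O(\eta_l^3)$. Likewise, for fixed real $z$,
$$\mathbb E_0\big[e^{iz\bar\Psi_l+z^2v_l/2}\mid\text{past}\big]=1+O(\eta_l^3).$$
Products of these exponentials have modulus at most $e^{z^2J/2}$. Telescoping shows that the full product has expectation $1+o(1)$.

Put $v'=J-\sum_lv_l$. Append one observation $Y'$, which the test ignores, with conditional law $N(0,v')$ under $\mathbb P_0$ and $N(v',v')$ under $\mathbb P_1$. The total log likelihood ratio becomes
$$\Lambda=\sum_l\bar\Psi_l+Y'-J/2+o(1).$$
By the characteristic function calculation above, $\Lambda\Rightarrow N(-J/2,J)$ under $\mathbb P_0$.

Take $c_0=e^{z_\alpha\sqrt J-J/2}$. Then
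$$\mathbb P_1(\text{accept})\ge\mathbb E_0\min(e^\Lambda,c_0)-c_0\,\mathbb P_0(\text{reject})\ge\Phi(z_\alpha-\sqrt J)-o(1).$$
Let $J$ decrease to $(C_1\lambda)^2$. The average power under $\mathbb Q$ is thus at most $\Phi(C_1\lambda-z_\alpha)+o(1)$. By Steps 1 and 2, some regular and separated $q_G$ obeys the same bound. ∎

**Proof of Theorem 1.** Let $F_j$ be the marginal distribution function of $X_j$ under $p$, and take
$$u_j=(\cos2\pi F_j,\ \sin2\pi F_j).$$
These are centered unit vectors.

Let $\mathcal F$ be the set of densities $e^{-\psi}$ on $\mathbb R$ with mean in $[-\sqrt{2\kappa},\sqrt{2\kappa}]$ for which $\psi(v)-v^2/(2\kappa)$ and $\kappa v^2/2-\psi(v)$ are convex. Its members have uniformly bounded values and first derivatives, and uniform Gaussian tails. By Arzelà–Ascoli, $\mathcal F$ is compact in $L^1\cap L^\infty$.

Translate so that $\mathbb E_pX_j=0$. The marginal density $F_j'=e^{-\psi}$ then belongs to $\mathcal F$. The lower curvature bound follows from Prékopa's theorem, and the upper one from
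$$\psi''=\mathbb E[\partial_{jj}V\mid X_j]-\operatorname{Var}(\partial_jV\mid X_j).$$
So $u_j'$ and $u_j''$ are bounded in terms of $\kappa$. Since $\operatorname{Var}X_j\le\kappa$, Chebyshev's inequality shows that $p_\ell\in\mathcal F$ with probability at least $1/2$.

Integration by parts gives
$$\iint t_jk_\ell\,dp_\ell\,dp_\ell=\iint\langle u_j'(v),u_j'(w)\rangle\,k(v,w)\,dp_\ell(v)\,dp_\ell(w).$$
The right side is positive, because $k$ is integrally strictly positive definite. It is also continuous in $(F_j',p_\ell)\in\mathcal F^2$. Compactness gives (6) with $\sigma=\sigma(\kappa)>0$. Apply Lemma 1(a) with $\delta=1$. ∎

## B Level and Power

We analyze two tests together.

- For general $p$, take $g_\ell=k_\ell$, $\pi\equiv1$ and $n=\lfloor m/d\rfloor$. This is the test of Theorem 2.
- For $p=N(0,I_d)$, take $g_\ell=g$, where
$$g(v,w)=k_0(v,w)+e(v)^\top Me(w).\tag{11}$$
Here $e$ is a finite vector of bounded, continuous, $\gamma$-centered functions, and $M+M^\top\succ0$. Take a continuous $\pi:\mathbb R\to[c,1]$, put $\bar\pi=\int\pi\,d\gamma$, and set $n=\lfloor(m-m^{2/3})/(d\bar\pi)\rfloor$.

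For each data point, toss independent coins $\iota_j\sim\mathrm{Bernoulli}(\pi(X_j))$. Draw $Y_j$ when $\iota_j=1$, and apply (3) to
$$h=\sum_j\frac{\iota_j}{\pi(X_j)}\,g_\ell(X_j,Y_j).$$
If the coins request more than $m$ draws, reject without drawing. Under the null this has probability at most $m^{-1/3}$, by Chebyshev's inequality. Under an alternative it only increases power. We ignore it below.

Write $g(v,\nu)$ and $g(\nu,\nu)$ for integrals against a probability measure $\nu$ with finite first moment. Both kernels satisfy
$$\int g_\ell(v,w)\,dp_\ell(v)=0,\qquad|g_\ell(v,w)|\le C(1+b_\ell(v)^2),\tag{12}$$
$$g_\ell(\nu,\nu)\ge k_\ell(\nu,\nu),\qquad g_\ell(v,\nu)^2\le C(1+b_\ell(v)^2)\,g_\ell(\nu,\nu).\tag{13}$$
The bound in (12) follows from (1) and $|b_\ell(v)-b_\ell(w)|\le\kappa|v-w|$. For (13), use $M+M^\top\succ0$ and Cauchy–Schwarz.

**Level.** Let $q=p$, and take any sequence of samplers. Regard $Y_j$ as drawn for every $j$ and revealed only when $\iota_j=1$. Given $X_{-j}$, it is independent of $X_j$. So (12) gives $\mathbb Eh=0$ and $|h|\le C(d+|\nabla V(X)|^2)$.

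The function $|\nabla V|$ is $\kappa$-Lipschitz, and its second moment is $\mathbb E\Delta V\le\kappa d$. By (4), $|h|\le Cd$ outside an event of probability $e^{-d}$, and $\mathbb Eh^4\le Cd^2\,\mathbb Eh^2+o(1)$. With $\varsigma^2=\max(\mathbb Eh^2,d)$, we obtain
$$\frac{\mathbb Eh^4}{n\varsigma^4}\le\frac{Cd}n+o(1)\to0 .$$
By Chebyshev's inequality, the threshold in (3) is $z_\alpha\varsigma\sqrt n\,(1+o_P(1))$. By Lyapunov's theorem, every subsequential limit of $\sum_ih_i/(\varsigma\sqrt n)$ is a centered normal law of variance at most one. So the test is sampler-robust.

**Power for general targets.** Let $r=q\in\mathcal Q$ with $S(q)\ge s$. Put
$$\bar h=\mathbb E[h\mid X]=\sum_jg_\ell(X_j,q_\ell),\qquad\mu=\mathbb Eh=\sum_j\mathbb E\,g_\ell(q_\ell,q_\ell)\ge s .$$
By (13) and the moment bound on each line,
$$\sum_j\mathbb E\,g_\ell(X_j,q_\ell)^2\le C\mu,\qquad\mathbb E\bar h^2\le Cd\mu .\tag{14}$$
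Given $X$, the difference $h-\bar h$ is a sum of independent centered terms. Their unconditional fourth moments are bounded, by (12). Hence $\mathbb E(h-\bar h)^4\le Cd^2$ and $\mathbb Eh^2\le Cd(1+\mu)$.

The test accepts only if $\sum_ih_i\le n\mu/2$ or the threshold exceeds $n\mu/2$. The inequalities of Chebyshev and Markov give
$$\mathbb P_{q,q}(\text{accept})\le\frac{Cd(1+\mu)}{n\mu^2}.\tag{15}$$
This is at most $C_2/\lambda^2+o(1)$.

**Power for the Gaussian target.** Take any sequence of alternatives. Along subsequences with $\mu/s\to\infty$, the right side of (15) vanishes. So we may assume $\mu=O(s)\to0$.

Let $\nu=q_\ell$ for a data point and a uniformly random direction $j$. Then $\mathbb Ek_0(\nu,\nu)\le\mu/d\to0$. Theorem 5 of Gorham and Mackey (2017), for the target $\gamma$ and the RBF kernel, states that $k_0(\nu_l,\nu_l)\to0$ implies $\nu_l\Rightarrow\gamma$. Hence $\nu\Rightarrow\gamma$ in probability, and $(X_j,Y_j)\Rightarrow\gamma\otimes\gamma$.

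The function $g^2/\pi$ is continuous, and it is uniformly integrable by (12) and the moment bound. Together with (14), this gives
$$\frac{\mathbb E(h-\bar h)^2}d\to v_*:=\int\frac{\|g(v,\cdot)\|^2}{\pi(v)}\,d\gamma(v).$$
Since $k_0$ is positive semidefinite and $g\in\mathcal G$, we have $\langle g,k_0\rangle\ge\|k_0\|^2$. So $v_*\ge\|g\|^2\ge\|k_0\|^2>1$, by (17) below.

By (14), $\sum_i(\bar h_i-\mu)=o_P(\sqrt{nd})$ and $\sum_i\bar h_i^2=o_P(nd)$. The fourth moment bound then gives $\sum_ih_i^2/(nd)\to v_*$ in probability, so the floor in (3) is asymptotically inactive. By Lyapunov's theorem the power is
$$\Phi\Big(\mu\sqrt{\frac n{dv_*}}-z_\alpha\Big)+o(1)\ \ge\ \Phi\Big(\frac\lambda{\sqrt{v_*\bar\pi}}-z_\alpha\Big)+o(1).\tag{16}$$

For the test of Theorem 2, $v_*\bar\pi=\|k_0\|^2$. Equality holds in (16) when $q$ shifts one coordinate of $p$ by $3^{1/4}\sqrt s$, because then $\mu=S(q)=s$. This proves Theorem 2. ∎

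## C The Minimax Constant

**Proof of Theorem 3, part 3.** Put $z=v^2/3$. Gaussian integration gives
$$\|k_0(v,\cdot)\|^2=\frac{e^{-z}}{\sqrt3}\Big(1+\frac{19}3z+\frac{16}9z^2\Big),\qquad\langle k_0(v,\cdot),k_0(0,\cdot)\rangle=\frac{e^{-z}}{\sqrt3}\Big(1-\frac{17}3z+\frac{10}9z^2\Big).$$
Integrating the first expression yields
$$\|k_0\|^2=\frac{62}{25\sqrt5}>1 .\tag{17}$$
That expression is not constant in $v$, so $\Gamma\le\|k_0\|_{1,2}<\|k_0\|$.

For the other bound, take $a=-\frac12k_0(0,\cdot)$. Then
$$\|k_0(v,\cdot)-a\|^2=\frac1{\sqrt3}\Big[\frac14+e^{-z}\Big(2+\frac23z+\frac{26}9z^2\Big)\Big]\le R_0^2:=\frac{19}{8\sqrt3}.$$
Indeed, the term containing $e^{-z}$ equals $2$ at zero. Its only interior local maximum is at $z=(23+\sqrt{217})/26$, where its value is $2.120\ldots<17/8$.

Every $g\in\mathcal G$ is centered in its first argument. Therefore
$$\|k_0\|^2\le\langle k_0,g\rangle=\int\langle k_0(v,\cdot)-a,\ g(v,\cdot)\rangle\,d\gamma(v)\le R_0\|g\|_{1,2}.$$
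It follows that
$$\frac{\Gamma^2}{\|k_0\|^2}\ge\frac{\|k_0\|^2}{R_0^2}=\frac{496}{475}\sqrt{\frac35}>0.8 .\qquad∎$$

For the remaining parts, use the angle $\vartheta_v=2\pi\Phi(v)$, which is uniform under $\gamma$. Let $T_L$ be Fejér averaging of degree $L$ in this angle. It has a nonnegative symmetric kernel, preserves $\gamma$, contracts $L^2(\gamma)$, and converges strongly to the identity. Its range consists of trigonometric polynomials in $\vartheta_v$, which have bounded derivatives in $v$.

**Proof of part 2.** Take $g_0\in\mathcal G$ with $\|g_0\|_{1,2}$ close to $\Gamma$. Let $e$ list the nonconstant real Fourier basis functions of degree at most $L$, and put
$$g=k_0+(T_L\otimes T_L)(g_0-k_0)+\epsilon\sum_le_l\otimes e_l .$$
This kernel has the form (11). Taking $L$ large and then $\epsilon$ small makes $\|g\|_{1,2}$ arbitrarily close to $\|g_0\|_{1,2}$.

The function $\|g(v,\cdot)\|$ is bounded and continuous. Choose the query probability $\pi(v)$ proportional to $\|g(v,\cdot)\|+\epsilon$. Then
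$$v_*\bar\pi\le\|g\|_{1,2}\big(\|g\|_{1,2}+\epsilon\big),$$
and (16) proves the claim. ∎

**Proof of part 1.** We construct features for Lemma 1(b) with $\sigma/R\ge\Gamma-\epsilon$, for any $\epsilon>0$.

*Duality.* The open convex set $\{g\in\mathcal H:\|g\|_{1,2}<\Gamma\}$ contains zero and is disjoint from the convex set $\mathcal G$. Separating them gives $t_0\in\mathcal H$ such that
$$|\langle t_0,g\rangle|\le\|g\|_{1,2}\ \text{ on }\mathcal H,\qquad\langle t_0,g\rangle\ge\Gamma\ \text{ on }\mathcal G .$$
The set $\mathcal G$ is closed under adding antisymmetric kernels in $\mathcal H$ and kernels $\phi\otimes\phi$. So $t_0$ is symmetric and positive semidefinite. Also $\langle t_0,k_0\rangle\ge\Gamma$.

By Hahn–Banach, the functional $\langle t_0,\cdot\rangle$ extends to $L^1(\gamma;L_0^2)$ with norm at most one. The extension is represented by a map $\chi:\mathbb R\to L^2_0$ with $\|\chi(v)\|\le1$ almost everywhere. Projecting onto $\mathcal H$ gives $t_0(v,\cdot)=\chi(v)-\int\chi\,d\gamma$. Thus $\|t_0(v,\cdot)-a_0\|\le1$ almost everywhere, with $a_0=-\int\chi\,d\gamma$.

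*Smoothing.* Put $t_1=(T_L\otimes T_L)t_0$ and $a_1=T_La_0$. By Jensen's inequality, $\|t_1(v,\cdot)-a_1\|\le1$ for every $v$. For large $L$ we also have $\langle t_1,k_0\rangle\ge\Gamma-\epsilon/2$. The kernel $t_1$ is the Gram kernel of finitely many centered trigonometric polynomials.

*Making the diagonal constant.* Choose $H>\max_vt_1(v,v)$. By the Fejér–Riesz theorem, $H-t_1(v,v)=|P(e^{i\vartheta_v})|^2$ for a complex polynomial $P$. Define
$$t_2(v,w)=\operatorname{Re}\Big[P(e^{i\vartheta_v})\overline{P(e^{i\vartheta_w})}\ \frac1N\sum_{l=1}^Ne^{il(\vartheta_v-\vartheta_w)}\Big].$$
This is the Gram kernel of the real and imaginary parts of $N^{-1/2}P(e^{i\vartheta})e^{il\vartheta}$, for $1\le l\le N$. These complex functions contain only positive frequencies, so they are centered. Moreover,
$$t_2(v,v)=H-t_1(v,v),\qquad\|t_2(v,\cdot)\|\le H/\sqrt N,\qquad\langle t_2,k_0\rangle\ge0 .$$

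So $t=(t_1+t_2)/H$ is the Gram kernel of a feature map. It satisfies (6) and condition (b) with
$$a=\frac{a_1}H,\qquad\sigma=\frac{\Gamma-\epsilon/2}H,\qquad R=\frac{1+H/\sqrt N}H .$$
For large $N$, $\sigma/R\ge\Gamma-\epsilon$.

A sampler-robust test meets the level requirement of Lemma 1, and the alternatives in that lemma belong to $\mathcal Q$. Therefore
$$\limsup\beta\le\Phi\Big(\frac{(1+\delta)\lambda}{\Gamma-\epsilon}-z_\alpha\Big).$$
Let $\delta$ and $\epsilon$ tend to zero. ∎

## D Testing with a Trusted Sampler

**Proof of Proposition 1.** Choose a line from a fresh data point and a uniform direction, and put $\Delta=\|\int\xi_\ell\,dq_\ell\|^2$. For $q\in\mathcal Q$ we have $\Delta\le\int\|\xi_\ell\|^2dq_\ell\le C$. Under the null $\Delta=0$, and under the alternative $\mathbb E\Delta\ge s/d$.

Put $L=\lceil\log_2(2Cd/s)\rceil$ and $\eta_l=2^ls/(2d)$. Then
$$\Delta\le\eta_0+\sum_{l=0}^{L-1}\eta_l\,\mathbf 1\{\Delta>\eta_l\}.$$
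So under the alternative, some $l$ satisfies $\mathbb P(\Delta>\eta_l)\ge2^{-l}/L$.

For each $l<L$, choose $2^lL^2$ independent lines. On each line, average $\xi_\ell$ over $O(1/\eta_l)$ draws and compare the norm of the average with $\sqrt{\eta_l}/2$. By Chebyshev's inequality, this distinguishes $\Delta=0$ from $\Delta>\eta_l$ with error at most $1/4$. A majority over $O(L)$ repetitions reduces the error to $8^{-L}$. Reject if any line is flagged.

The null rejection probability is at most $2^LL^28^{-L}\to0$. Under the alternative, the acceptance probability is at most $e^{-L}+8^{-L}\to0$. The number of draws is
$$\sum_{l<L}O(2^lL^3/\eta_l)=O(L^4d/s),$$
and the number of data points is no larger. ∎
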